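# A Coupling-Free Proof of Rapid Mixing for Orbital Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Niepert's theorem linking the symmetries of a graph to rapid mixing of the orbital insert/delete chain. The proof has two steps. First, we bound separately how a random deletion and a random insertion change the Lipschitz constant of a symmetric function. Second, we multiply these bounds and take a square root before averaging. This covers the entire parameter range at once, including the threshold, and it needs no coupling, path coupling theorem, or martingale estimate. It also gives an explicit mixing time bound at the threshold.

## 1 Introduction

A sampler for a symmetric distribution can jump between equivalent states without changing its target. The *orbital Markov chains* of Niepert [11] make such a jump after every step of a given chain. His main analytical result [11, Theorem 4.6] concerns independent sets weighted by a parameter $\lambda$ in a graph of maximum degree $\Delta$. It states that the orbital insert/delete chain mixes rapidly if

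$$\rho\le \tfrac12\qquad\text{or}\qquad \lambda\le \frac{1}{(2\rho-1)\Delta-1},\tag{1}$$

where $\rho$ measures how often moving an occupied vertex to a neighbor changes the orbit.

The original proof has three layers. It constructs a five-case coupling of the moves and the group elements. It then applies the path coupling theorem, which rests on the coupling lemma. Finally, at equality in the second condition, the estimate gives no contraction, and the proof turns to a martingale version of path coupling. That version needs an inverse-polynomial lower bound on the probability that the distance between the coupled chains changes. In [11], a positive lower bound is asserted without proof.

We replace the three layers with one count and one elementary inequality. The point is to keep deletions and insertions apart. Under (1), on a graph with $n$ vertices, a deletion multiplies the Lipschitz constant of a symmetric function by at most $1-1/n$, and an insertion by at most $1+1/(\lambda n)$. The resulting random factor has mean exactly one, so its square root has mean less than one. Since a difference of probabilities never exceeds one, the inequality $\min\{1,z\}\le\sqrt z$ lets us use the square root.

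For completeness, we also prove in a few lines the general correctness theorem for orbital chains [11, Theorem 4.2]. None of our proofs relies on a cited result.

## 2 Background and Related Work

We first fix notation for groups and Markov chains and then describe where the ingredients of the proof come from.

### 2.1 Group Theory

Let $\mathfrak G$ be a group of permutations of a finite set $\Omega$. We write $x^{\mathfrak g}$ for the image of $x$ under $\mathfrak g$ and $x^{\mathfrak G}$ for the *orbit* of $x$. If $\mathfrak g$ is uniform on $\mathfrak G$, then $x^{\mathfrak g}$ is uniform on $x^{\mathfrak G}$.

A function $f:\Omega\to\mathbb R$ is *invariant* if it is constant on orbits. We write $Kf(x)$ for the average of $f$ over $x^{\mathfrak G}$. Thus $Kf$ is always invariant, and $Kf=f$ when $f$ is invariant.

### 2.2 Finite Markov Chains

A transition matrix $P$ acts on functions by $Pf(x)=\sum_yP(x,y)f(y)$. A distribution $\pi$ is *reversible* for $P$ if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$, and it is then stationary. The total variation distance after $t$ steps from $x$ is

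$$d_{\mathsf{tv}}(P^t_x,\pi)=\max_{A\subseteq\Omega}|P^t(x,A)-\pi(A)|.$$

The *mixing time* $\tau(\varepsilon)$ is the first time from which this distance stays at most $\varepsilon$ for every $x$. *Rapid mixing* means that $\tau(\varepsilon)$ is polynomially bounded in $\ln(1/\varepsilon)$ and the size $n$ of a configuration.

### 2.3 Symmetries and Mixing

Path coupling is due to Bubley and Dyer [4]. Dyer and Greenhill [9] applied it to the insert/delete chain for $\lambda\le1/(\Delta-1)$, which is the case of the trivial group. Bordewich and Dyer [3] and Münch and Salez [10] developed general methods for the case without contraction. These pass to lazy chains, modify the coupling, and estimate a hitting time of a supermartingale.

Choi and Wang [5] and Bandeira, Chen, and Rödder [1] study orbit averaging as an operator. Our reduction to invariant functions is the one in [1, Propositions 2.1 and 2.5]. Preservation of reversibility also appears in [5, Proposition 2.2] and [1, Remark 2.4].

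Contraction of Lipschitz constants is the well-known dual of contraction under a coupling; see Ollivier [12]. The count in Lemma B.1 below is the dual form of Niepert's count. Multiplying random Lipschitz constants is a standard device for iterated random functions [7]. Taking a fractional moment of the product is used for randomly switched processes by Benaïm, Le Borgne, Malrieu, and Zitt [2] and by Cloez and Hairer [6]. Our contribution is to view the insert/delete chain as such a switched process. This removes the need for both cases of the path coupling theorem [8] used in [11].

## 3 Orbital Markov Chains

Let $P'$ be a transition matrix on $\Omega$. Its *orbital chain* makes one move according to $P'$ and then jumps to a uniform element of the orbit it has reached. Its transition matrix is therefore $P=P'K$, that is,

$$P(x,y)=\frac1{|y^{\mathfrak G}|}\sum_{z\in y^{\mathfrak G}}P'(x,z)=\frac1{|\mathfrak G|}\sum_{\mathfrak g\in\mathfrak G}P'(x,y^{\mathfrak g}).\tag{2}$$

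The correctness theorem can be read off from this formula, as we show in Appendix A.

**Theorem 3.1** (Niepert [11, Theorem 4.2]). *Let $\pi$ be a $\mathfrak G$-invariant distribution on $\Omega$.*

*(a) Aperiodicity of $P'$ implies aperiodicity of $P$.*

*(b) Irreducibility of $P'$ implies irreducibility of $P$.*

*(c) Suppose that $P'(x^{\mathfrak g},y^{\mathfrak g})=P'(x,y)$ for all $x,y,\mathfrak g$. If $\pi$ is reversible for $P'$, then it is reversible, and thus stationary, for $P$.*

### 3.1 Mixing Time of the Orbital Insert/Delete Chain

Let $G=(V,E)$ be a graph with $n\ge1$ vertices and maximum degree $\Delta$. Let $\Omega$ be its family of independent sets, and let $\pi_\lambda(X)\propto\lambda^{|X|}$ on $\Omega$, where $\lambda>0$. Let $\mathfrak G$ be any group of vertex permutations preserving $\pi_\lambda$, or equivalently any group of automorphisms of $G$.

We abbreviate $X\cup\{w\}$ to $X+w$ and $X\setminus\{w\}$ to $X-w$. We set $X\oplus w=X+w$ if this set is independent, and $X\oplus w=X$ otherwise. Deleting a uniform vertex and trying to insert one are the Markov operators

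$$Q_0f(X)=\frac1n\sum_{w\in V}f(X-w),\qquad Q_1f(X)=\frac1n\sum_{w\in V}f(X\oplus w).$$

The *insert/delete chain* is their mixture

$$P'=(1-p)Q_0+pQ_1,\qquad p=\frac{\lambda}{1+\lambda}.$$

It is irreducible and aperiodic, since every state communicates with $\emptyset$ and $P'(\emptyset,\emptyset)>0$. The distribution $\pi_\lambda$ is reversible for it, since $p=\lambda(1-p)$. Moreover,

$$(X-w)^{\mathfrak g}=X^{\mathfrak g}-w^{\mathfrak g},\qquad (X\oplus w)^{\mathfrak g}=X^{\mathfrak g}\oplus w^{\mathfrak g}.\tag{3}$$

Hence Theorem 3.1 applies, and $\pi_\lambda$ is the unique stationary distribution of the *orbital insert/delete chain* $P=P'K$.

For $v\notin X$ with $X+v\in\Omega$, let

$$N(X,v)=\{w:\ \{v,w\}\in E,\ X+w\in\Omega\}.$$

Call $w\in N(X,v)$ *good* if $X+w$ lies in the orbit of $X+v$, and *bad* otherwise. Let $\rho$ be the probability that a uniform $w\in N(X,v)$ is bad, maximized over the pairs $(X,v)$ with $N(X,v)\neq\emptyset$. If there are no such pairs, let $\rho=0$.

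This is the probability defined in [11, Appendix B], where path coupling requires it to be bounded for every pair. The statement in [11] leaves both this quantifier and the action on vertices implicit. Appendix C shows that the theorem would be false with an average over pairs, or with arbitrary permutations of states.

**Theorem 3.2** (Niepert [11, Theorem 4.6], with explicit bounds). *Under condition (1), the orbital insert/delete chain is rapidly mixing. More precisely, let $s=\max\{0,(2\rho-1)\Delta\}$ and $0<\varepsilon<1$.*

*(a) If $ps\le1$, then $\tau(\varepsilon)\le\big\lceil 4n(\lambda n+1)\ln(n/\varepsilon^2)\big\rceil$.*

*(b) If $ps<1$, then also $\tau(\varepsilon)\le\big\lceil n\ln(n/\varepsilon)/(1-ps)\big\rceil$.*

The proof is in Appendix B. The inequality $ps\le1$ is equivalent to $\lambda(s-1)\le1$, which holds under either alternative in (1). Part (a) alone therefore gives rapid mixing for every fixed $\lambda$.

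The bounds remain polynomial when $\lambda$ varies with the graph. If $\rho\le\frac12$, then $s=0$, and (b) gives $\lceil n\ln(n/\varepsilon)\rceil$ for all $\lambda$. Up to rounding, this contains the bound for $\mathfrak G=\mathsf{Sym}(V)$ in [11, Corollary 4.7], where $\rho=0$. Under the second alternative, $(2\rho-1)\Delta-1$ is a positive fraction with denominator at most $\Delta$, so $\lambda\le\Delta<n$ in (a).

**Example 3.3.** Take a $d$-regular graph with $d\ge2$. Replace each vertex by a $k$-clique and each edge by a complete bipartite graph, and let $\mathfrak G$ consist of all permutations within the cliques. Then $\Delta=kd+k-1$. Every $N(X,v)$ has $k-1$ good vertices and at most $kd$ bad ones, with equality at $X=\emptyset$. Thus $\rho=kd/\Delta$ and $s=k(d-1)+1$. Part (a) gives $\tau(\varepsilon)=O(n^2\ln(n/\varepsilon))$ up to and including $\lambda=1/(k(d-1))$.

## 4 Discussion

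Symmetry contributes a single fact to the count: an invariant function takes the same value at $X+v$ and $X+w$ when $w$ is good. No group elements have to be matched between two chains, and no marginals have to be checked.

The separate treatment of the threshold in [11] comes from averaging deletions and insertions before iterating. Iterating first keeps the fluctuation in the number of deletions, and this fluctuation is enough for convergence. The only variance we need is that of a random variable with two values, whose law does not depend on the state of the chain.

## A Proof of Theorem 3.1

The identity term in (2) gives $P(x,y)\ge P'(x,y)/|\mathfrak G|$. Every path of positive probability under $P'$ therefore has positive probability under $P$, which proves (a) and (b). Under the assumptions of (c),

$$\pi(x)P'(x,y^{\mathfrak g})=\pi(y^{\mathfrak g})P'(y^{\mathfrak g},x)=\pi(y)P'(y,x^{\mathfrak g^{-1}}).$$

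Averaging over $\mathfrak g$ gives $\pi(x)P(x,y)=\pi(y)P(y,x)$. $\square$

## B Proof of Theorem 3.2

Let $L(f)$ be the maximum of $|f(X+v)-f(X)|$ over all $v\notin X$ with $X+v\in\Omega$.

**Lemma B.1.** *If $f$ is invariant, then so are $Q_0f$ and $Q_1f$, and*

$$L(Q_0f)\le\Big(1-\frac1n\Big)L(f),\qquad L(Q_1f)\le\Big(1+\frac{s-1}n\Big)L(f).$$

*Proof.* Invariance follows from (3). Fix $X$ and $X+v$, and compare the sums defining $Q_if$ at these two sets term by term.

For $w=v$, either operation makes the two sets equal. For $w\ne v$, they still differ in $v$ alone, unless we insert some $w\in N(X,v)$. This proves the first bound.

Inserting $w\in N(X,v)$ produces the sets $X+w$ and $X+v$. Their $f$-values agree if $w$ is good. If $w$ is bad, they differ by at most $2L(f)$, since each is within $L(f)$ of $f(X)$. Suppose $N(X,v)$ has $k$ elements, of which $b$ are bad. Then

$$n\,|Q_1f(X+v)-Q_1f(X)|\le(n-1-k+2b)\,L(f),$$

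and $2b-k\le(2\rho-1)k\le s$. $\square$

**Multiplying the bounds.** Let $\beta_0=1-1/n$, and let $\beta_1$ be any number with $\beta_1\ge1+(s-1)/n$. Fix $A\subseteq\Omega$ and $t\ge1$. The function $f=K\mathbf 1_A$ is invariant and takes values in $[0,1]$. Let $c_1,\dots,c_t$ be independent bits, each equal to $1$ with probability $p$, and put $F=Q_{c_1}\cdots Q_{c_t}f$. Since $P'$ preserves invariance and $K$ fixes invariant functions,

$$P^t(\cdot,A)=(P'K)^t\mathbf 1_A=(P')^tf=\mathbf E[F].$$

The function $F$ takes values in $[0,1]$, and the lemma gives $L(F)\le\beta_{c_1}\cdots\beta_{c_t}$. Any two independent sets $X,Y$ are joined, through $X\cap Y$, by at most $n$ single-vertex changes. Hence

$$|F(X)-F(Y)|\le\min\{1,\ n\beta_{c_1}\cdots\beta_{c_t}\}.$$

Take expectations, average $Y$ over the stationary distribution $\pi_\lambda$, and maximize over $A$. This gives

$$d_{\mathsf{tv}}(P^t_X,\pi_\lambda)\le\mathbf E\big[\min\{1,\ n\beta_{c_1}\cdots\beta_{c_t}\}\big].\tag{4}$$

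Below, $\beta$ denotes the random variable $\beta_{c_1}$.

**Proof of (a).** As $s-1\le1/\lambda$, we may take $\beta_1=1+1/(\lambda n)$. Then $\mathbf E[\beta]=1$ and $\beta_1-\beta_0=1/(pn)$, so

$$1-\mathbf E\big[\sqrt\beta\,\big]^2=\operatorname{Var}\big(\sqrt\beta\,\big)=\frac{p(1-p)(\beta_1-\beta_0)^2}{(\sqrt{\beta_0}+\sqrt{\beta_1})^2}\ge\frac{1/(\lambda n^2)}{4\beta_1}=\frac1{4n(\lambda n+1)}.$$

Applying $\min\{1,z\}\le\sqrt z$ in (4) and using independence, we obtain

$$d_{\mathsf{tv}}(P^t_X,\pi_\lambda)^2\le n\,\mathbf E\big[\sqrt\beta\,\big]^{2t}\le n\exp\Big(-\frac t{4n(\lambda n+1)}\Big).$$

This is at most $\varepsilon^2$ once $t\ge4n(\lambda n+1)\ln(n/\varepsilon^2)$.

**Proof of (b).** Take $\beta_1=1+(s-1)/n$, so that $\mathbf E[\beta]=1-(1-ps)/n$. The right side of (4) is at most $n\,\mathbf E[\beta]^t\le ne^{-(1-ps)t/n}$. This is at most $\varepsilon$ once $t\ge n\ln(n/\varepsilon)/(1-ps)$. $\square$

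## C The Hypothesis of Theorem 3.2

This appendix is not needed for the proofs above. It rules out two looser readings of the statement in [11].

Let $\lambda=1$ and $m\ge2$. Let $G$ be the disjoint union of the complete bipartite graph $K_{m,m+1}$ and a single edge. Let $U$ be the side of size $m$, and let $S$ consist of the independent sets with at least two vertices in $U$. Then $|S|=3(2^m-m-1)$ and $|\Omega|=3(3\cdot2^m-1)$, so $\pi_1(S)\le\frac13$.

Consider the orbital chain for any group of permutations of $\Omega$ that preserves $S$, started uniformly on $S$. Since the uniform distribution on $\Omega$ is stationary, no state ever has probability above $1/|S|$. The chain can leave $S$ only from the $3\binom m2$ states with exactly two vertices in $U$. It is therefore outside $S$ at time $t$ with probability at most $3t\binom m2/|S|$. At time $\tau(\frac14)$ this probability is at least $\frac23-\frac14$, so

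$$\tau(\tfrac14)\ge\frac5{12}\cdot\frac{2^m-m-1}{\binom m2}.$$

The chain is thus exponentially slow. Yet each of the following readings would give $\rho\le\frac12$ for large $m$.

1. *Averaging over all triples $(X,v,w)$ with $w\in N(X,v)$.* Take $\mathfrak G=\mathsf{Aut}(G)$, which preserves $S$. The $2(3\cdot2^m-1)$ triples on the isolated edge are good, and there are only $6m(m+1)$ other triples. The proportion of bad triples tends to zero.

2. *Allowing permutations of states that do not come from vertices.* Take all permutations of $\Omega$ that preserve $S$; they also preserve $\pi_1$. For $w\in N(X,v)$, the sets $X+v$ and $X+w$ lie both inside or both outside $S$. Hence $\rho=0$.
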